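\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}

\title{\bfseries Dimension and Logarithmic Rates in Relaxed Greedy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Power-Relaxed Greedy Algorithm with step sizes $m^{-\alpha}$, $0<\alpha\le1$, has error $O(m^{-\alpha/2})$ on the convex hull of any dictionary in a Hilbert space. We show that in $\R^d$ its worst-case rate is
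\[
m^{-\alpha/2}(\log m)^{-\gamma},\qquad \frac{2-o(1)}{d^2}\le\gamma\le\frac{4+o(1)}{d^2}\quad(d\to\infty).
\]
The upper bound holds for every dictionary, outside a set of iterations of logarithmic density zero, and an exceptional set cannot be avoided. The lower bound holds at every iteration, for a fixed symmetric dictionary of unit vectors and a target that is the average of three atoms. Both bounds apply to the classical Relaxed Greedy Algorithm and to the Frank--Wolfe method for least squares with its standard step size.
\end{abstract}

\tableofcontents

\section{Introduction}

Relaxed greedy methods approximate a target by averaging atoms of a dictionary with weights that are fixed in advance. The same iteration appears as the Relaxed Greedy Algorithm (RGA) of DeVore and Temlyakov \cite{DT}, as herding \cite{CWS,BLO}, and as the Frank--Wolfe method with open-loop step sizes \cite{FW,Jaggi}. Its classical analysis makes no use of the dimension. This paper determines how much is gained when the dimension is finite.

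We first fix the algorithm. Let $\D$ be a symmetric dictionary of unit vectors in a real Hilbert space, let $f$ be a target, and write $r_m=f-f_m$.

\medskip\noindent
\textbf{Power-Relaxed Greedy Algorithm (PRGA, \cite{Garcia}).} Put $\lambda_m=m^{-\alpha}$.

\smallskip\noindent
\emph{Step $m=1$.} Take $g_1\in\D$ maximizing $\ip{f}{g}$, and set $f_1=\ip{f}{g_1}g_1$.

\smallskip\noindent
\emph{Step $m\ge2$.} Take
\begin{equation}\label{eq:alg}
g_m\in\operatorname*{arg\,max}_{g\in\D}\ip{r_{m-1}}{g},\qquad f_m=(1-\lambda_m)f_{m-1}+\lambda_mg_m .
\end{equation}
The RGA is the case $\alpha=1$.

\medskip
For $\alpha\le1$ and $f$ in the closed convex hull of $\D$, one has $\|r_m\|\le2m^{-\alpha/2}$ \cite{DT,Garcia}. For $\alpha>1$ convergence can fail \cite{BG}, and Bern\'a \cite{Berna} showed that it fails already for realizable two-atom problems in the plane. He concluded that $\alpha\le1$ is the appropriate range for noiseless sparse learning. It remains to ask how fast these schedules converge on low-dimensional realizable problems.

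The available results suggest a large gain. In $\R^d$, the RGA has error $O(1/m)$ when the dictionary is finite \cite{BL,GCMW}, and also when the target is interior to the convex hull \cite{CWS,BLO}. Open-loop Frank--Wolfe accelerates under various growth and complementarity conditions \cite{WKP,WPP}. Pokutta proved that its objective error is $o(1/m)$ under a local sharpness condition \cite{P1}, and also on compact sets when the gradient at the optimum is nonzero and has a unique linear minimizer \cite{P2}. In the other direction, the slow example for the RGA in \cite{BT} is infinite-dimensional, and the low-dimensional lower bounds in \cite{H1,H2} concern line search and short steps. We know of no earlier quantitative improvement of $m^{-\alpha/2}$ that is valid for all dictionaries in $\R^d$.

We show that the gain is a power of the logarithm, with an exponent of order $d^{-2}$. Let $\gamma_d(\alpha)$ be the supremum of those $\gamma$ for which every run of the PRGA in $\R^d$, with $\D$ compact and $f\in\conv\D$, satisfies $\|r_m\|\le m^{-\alpha/2}(\log m)^{-\gamma}$ infinitely often. Our main results give
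\begin{equation}\label{eq:gamma}
\frac{2}{(d+1)(d+14)}\;\le\;\gamma_d(\alpha)\;\le\;\frac1{\lfloor (d-d_\alpha)^2/4\rfloor},\qquad 0<\alpha\le1 .
\end{equation}
The first inequality holds for every $d$. The second holds for $d\ge d_\alpha+2$, where $d_\alpha$ depends only on $\alpha$.

The first inequality comes from a uniform estimate: the number of dyadic ranges of $\lambda_m$ in which $\|r_m\|$ reaches $\eps\sqrt{\lambda_m}$ is bounded by a polynomial in $1/\eps$ that depends only on $d$. To prove it, we follow the ellipsoids spanned by the rescaled residuals and separate their growing axes from their stationary ones. For the second inequality we build a dictionary on which the algorithm runs a counter. The counter has about $d/2$ digits, and each digit ranges over a grid of dimension about $d/2$. This product explains the order $d^2$.

Section~2 contains the two theorems and an extension to non-realizable targets. Section~3 applies them to other greedy methods, and Section~4 discusses what remains open. Four auxiliary lemmas are proved in Appendix~\ref{app}.

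\section{Main theoretical results}

Call a schedule \emph{admissible} if
\[
1=\lambda_1>\lambda_2\ge\lambda_3\ge\dots\to0,\qquad \lambda_{m+1}^{-1}-\lambda_m^{-1}\le1 .
\]
This includes $m^{-\alpha}$ for $0<\alpha\le1$, and $2/(m+1)$. The $j$-th \emph{scale} is the set of $m$ with $2^{-j-1}<\lambda_m\le2^{-j}$. For the upper bounds, $\D$ may be any compact subset of the Euclidean unit ball of $\R^d$. A \emph{run} starts from any $f_1\in\conv\D$ and follows \eqref{eq:alg}.

Define $W_0=0$, $W_1=1$ and $W_m=W_{m-1}/(1-\lambda_m)$ for $m\ge2$, and put
\[
a_m=\lambda_mW_m=W_m-W_{m-1},\qquad b_m=\frac{a_{m+1}}{a_m}=\frac{\lambda_m^{-1}}{\lambda_{m+1}^{-1}-1}\ge1 .
\]
Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:z}
W_mr_m=W_{m-1}r_{m-1}-a_m(g_m-f),\qquad m\ge2 .
\end{equation}

\begin{theorem}\label{upper}
Let $q_d=(d+1)(d+14)/2$. There is a constant $C_d$, depending only on $d$, with the following property. For every admissible schedule, every run with $f\in\conv\D$, and every $0<\eps\le1$, at most $C_d\,\eps^{-q_d}$ scales contain an index $m$ with
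\[
\|r_m\|\ge\eps\sqrt{\lambda_m}.
\]
In particular, the PRGA with $0<\alpha\le1$ satisfies $\|r_m\|=o(m^{-\alpha/2})$, and for each $\gamma<1/q_d$,
\[
\|r_m\|\le m^{-\alpha/2}(\log m)^{-\gamma}
\]
outside a set of logarithmic density zero.
\end{theorem}

\begin{proof}
The constants $c,C$ depend only on $d$. Put $v_1=f_1-f$ and $v_k=g_k-f$ for $k\ge2$, so that $\|v_k\|\le2$. Put
\[
z_m=W_mr_m=-\sum_{k\le m}a_kv_k,\qquad z_0=0,\qquad h(z)=\max_{g\in\D}\ip{z}{g-f}\ge0 .
\]
We have $\ip{z}{v_k}\le h(z)$ for all $z$, with equality at $z=z_{k-1}$. Expanding $\|z_{k-1}-a_kv_k\|^2$ gives the first of the following bounds, and Lemma~\ref{last} gives the second:
\begin{equation}\label{eq:basic}
\|z_m\|^2\le4\sum_{k\le m}a_k^2\le4a_mW_m,\qquad h(z_m)\le9(d+1)a_m .
\end{equation}
Fix an increasing list of $F$ indices, lying in distinct scales, with $\|r_m\|\ge\eps\sqrt{\lambda_m}$. We must bound $F$. Only times up to the end of this list will be used.

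\medskip\noindent\textbf{Step 1: adapted norms.}
Let $X_m$ consist of the coordinate vectors and the vectors $r_k/\lambda_k=z_k/a_k$ for $1\le k\le m$. The norms $N_m(v)=\max_{x\in X_m}|\ip{x}{v}|$ increase with $m$. By Lemma~\ref{nested}, there are positive definite matrices $M_1\preceq M_2\preceq\cdots$ such that $|v|_m:=\ip{v}{M_mv}^{1/2}$ satisfies $N_m\le|\cdot|_m\le CN_m$. We claim that for $k,l\le m$,
\begin{gather}
\|v\|\le C|v|_m,\qquad |\ip{z_k}{v}|\le a_m|v|_m,\label{eq:dual}\\
|z_l|_k\le CW_m\sqrt{\lambda_m/\lambda_k},\label{eq:mean}\\
\sum_{k\le m}a_k|v_k|_m\le CW_m .\label{eq:avg}
\end{gather}
The bounds \eqref{eq:dual} follow from the definition. For \eqref{eq:mean}, use \eqref{eq:basic} to get $\|x\|\le2\lambda_k^{-1/2}$ on $X_k$ and $\|z_l\|\le2W_m\sqrt{\lambda_m}$. For \eqref{eq:avg}, the identity $|t|=2t_+-t$ shows that each $x\in X_m$ satisfies
\[
\sum_{k\le m}a_k|\ip{x}{v_k}|\le2h(x)W_m+|\ip{x}{z_m}|\le CW_m .
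\]
Choose $d$ vectors of $X_m$ with the largest absolute determinant. By Cramer's rule, every element of $X_m$ is a combination of them with coefficients in $[-1,1]$. Summing the last display over these $d$ vectors proves \eqref{eq:avg}.

\medskip\noindent\textbf{Step 2: a long chain contains a small residual.}
Let $\mu_1(m)\le\dots\le\mu_d(m)$ be the eigenvalues of $M_m$. Each is nondecreasing in $m$. Let $\eta>0$ be small in terms of $d$, and let $S\subset\{1,\dots,d\}$ have $s$ elements. Call $m_0<\dots<m_{L+1}$ a \emph{chain of type $S$} if, for $0\le l\le L$,
\begin{gather*}
\lambda_{m_{l+1}}\le\eta^2\lambda_{m_l},\qquad
\mu_b(m_{l+1})\ge\eta^{-2}\mu_b(m_l)\quad(b\notin S),\\
\mu_b(m_{L+1})\le(1+\eta^2)\mu_b(m_0)\quad(b\in S).
\end{gather*}
We show that if $L\ge C\eta^{-(s+2)/2}$, then some member $m$ of the chain satisfies
\begin{equation}\label{eq:goal}
\|z_m\|^2\le C\eta\,a_mW_m,\qquad\text{that is,}\qquad\|r_m\|^2\le C\eta\lambda_m .
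\end{equation}

Let $P_l$ be the orthogonal projection onto the eigenvectors of $M_{m_l}$ with indices in $S$. Equip $\R\times\operatorname{range}P_1$ with the Euclidean norm $(t^2+|v|_{m_1}^2)^{1/2}$, and let $B$ be its unit ball. The sets
\[
K_i=\conv\left\{\frac{(1,P_1v_k)}{1+|v_k|_{m_l}}:\ i\le l\le L,\ k\le m_l\right\}\subset B
\]
decrease with $i$. If a point of $K_i$ is at distance more than $\eta$ from $K_{i+d}$, then $(K_i+B)\setminus(K_{i+d}+B)$ contains a cap of height $\eta$ of a unit ball in dimension $s+1$. Such a cap has volume at least $c\eta^{(s+2)/2}$. Apply this for $i=2,2+d,2+2d,\dots$. Since all the sets lie in $2B$, we find $2\le i\le L-d$ such that $K_i$ lies within distance $\eta$ of $K_{i+d}$. Write $m=m_i$, $P=P_i$ and $Q=I-P$.

Fix $k\le m$ and put $w=1/(1+|v_k|_m)$. There is a convex combination $(w',v')$ of vectors $(1,v_{k'})/(1+|v_{k'}|_{m_l})$, with $l\ge i+d$, such that
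\[
|w-w'|\le\eta,\qquad |P_1(wv_k-v')|_{m_1}\le\eta .
\]
It satisfies $|v'|_{m_{i+d}}\le1$, and $\ip{z}{v'}\le w'h(z)$ for every $z$. Lemma~\ref{rigid} gives $|P(wv_k-v')|_m\le C\eta$ and $|Qv'|_m\le C\eta$. Hence $|wPv_k-v'|_m\le C\eta$. By \eqref{eq:basic} and \eqref{eq:dual},
\[
w\ip{z_{k-1}}{Pv_k}\le w'h(z_{k-1})+C\eta a_m\le w\,h(z_{k-1})+C\eta a_m .
\]
Since $h(z_{k-1})=\ip{z_{k-1}}{v_k}$, we obtain
\begin{equation}\label{eq:key}
\ip{z_{k-1}}{Qv_k}\ge-C\eta a_m(1+|v_k|_m).
\end{equation}
The eigenvalues of $M_m$ with indices outside $S$ are at least $c\eta^{-2}$, so $\|Qv_k\|^2\le2\|Qv_k\|\le C\eta|v_k|_m$. Therefore \eqref{eq:avg} and \eqref{eq:key} yield
\[
\|Qz_m\|^2=\sum_{k\le m}\bigl(a_k^2\|Qv_k\|^2-2a_k\ip{z_{k-1}}{Qv_k}\bigr)\le C\eta a_mW_m .
\]
For the other component, Lemma~\ref{rigid}, \eqref{eq:mean} and \eqref{eq:avg} give
\begin{equation}\label{eq:P}
|Pz_l|_m\le|z_l|_{m_1}+C\eta|z_l|_m\le C\eta W_m,\qquad l\le m .
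\end{equation}
Thus $\|Pz_m\|^2=\ip{z_m}{Pz_m}\le C\eta a_mW_m$ by \eqref{eq:dual}. This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 3: extracting a chain.}
Take $\eta=c\eps^2$, with $c$ so small that no member of our list satisfies \eqref{eq:goal}. We may also assume that $T=\lceil\eta^{-5/2}\rceil$ satisfies $(1+\eta^2)^T\ge\eta^{-2}$ and $2^{1-T}\le\eta^2$.

Let $F_s$ be the largest number of consecutive members of the list over which at least $s$ eigenvalues grow by a factor of at most $1+\eta^2$. Then $F_0=F$ and $F_{d+1}=0$. Take a segment of length $F_s$ and a corresponding set $S$ of $s$ indices. Over any $F_{s+1}+1$ consecutive members of this segment, each eigenvalue outside $S$ grows by more than $1+\eta^2$. Keeping every $T(F_{s+1}+1)$-th member therefore produces a chain of type $S$. By Step~2,
\[
F_s+1\le C\eta^{-(s+7)/2}(F_{s+1}+1).
\]
Multiplying over $0\le s\le d$ gives $F\le C\eta^{-(d+1)(d+14)/4}\le C\eps^{-q_d}$.

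Since $\eps$ is arbitrary, $\|r_m\|=o(\sqrt{\lambda_m})$. Finally, let $\lambda_m=m^{-\alpha}$ and $0<\gamma<1/q_d$. Only $O(J^{\gamma q_d})=o(J)$ of the first $J$ scales contain an index with $\|r_m\|>m^{-\alpha/2}(\log m)^{-\gamma}$. The sum of $1/m$ over a scale is bounded in terms of $\alpha$, so these indices have logarithmic density zero.
\end{proof}

Noise may move the target outside the convex hull. The same mechanism then controls the excess error.

\begin{Proposition}\label{noisy}
Let $\lambda_m=m^{-\alpha}$ with $0<\alpha<1$, or let $\lambda_m=2/(m+1)$. For a run with any target $f\in\R^d$, put
\[
\mathcal E_m=\|r_m\|^2-\operatorname{dist}(f,\conv\D)^2 .
\]
For $0<\eps\le1$, at most $C\eps^{-q_d}\log(2/\eps)$ scales contain an index with $\mathcal E_m\ge\eps^2\lambda_m$. Here $C$ depends only on $d$, $\|f\|$ and the schedule.
\end{Proposition}

\begin{proof}
Let $f^*$ be the point of $\conv\D$ nearest to $f$, and let $\xi=f-f^*$. Define $v_k$, $h$ and $z_m=-\sum_{k\le m}a_kv_k$ with $f^*$ in place of $f$. Then
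\[
W_mr_m=z_m+W_m\xi,\qquad h(\xi)=0,\qquad\sigma_k:=-\ip{\xi}{v_k}\ge0 .
\]
Since $\ip{z_{k-1}+W_{k-1}\xi}{v_k}\ge0$, expanding the square gives
\[
G_m:=\|z_m\|^2+2\sum_{k\le m}a_kW_{k-1}\sigma_k\le4a_mW_m .
\]
Put $\delta_m=G_m/(a_mW_m)\le4$. For both schedules, $a_k\lambda_k\le C(a_{k+1}-a_k)$, and $a_k\lambda_k$ is eventually nondecreasing. Summation by parts gives
\[
\ip{\xi}{z_m}=\sum_{k\le m}a_k\sigma_k\le C+C\delta_ma_m+C\sum_{k<m}\delta_ka_k\lambda_k\le Ca_m .
\]
Now $\mathcal E_m/\lambda_m=\|z_m\|^2/(a_mW_m)+2\ip{\xi}{z_m}/a_m$. Splitting the last sum at any $l\le m$, we get
\[
\mathcal E_m/\lambda_m\le C\max_{l\le k\le m}\delta_k+C\lambda_m/\lambda_l .
\]
So a scale with $\mathcal E_m\ge\eps^2\lambda_m$ lies within $C\log(2/\eps)$ scales of either the first scale or a scale with $\delta_k\ge c\eps^2$. By Step~3 above, it suffices to prove \eqref{eq:goal} with $G_m$ in place of $\|z_m\|^2$.

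The functions $h(\,\cdot+W_k\xi)$ decrease with $k$, so Lemma~\ref{last} gives $h(r_k/\lambda_k)\le C$. Let $X_m$ consist of the coordinate vectors and the vectors $r_k/\lambda_k$ and $\xi/\lambda_k$ for $k\le m$. The bound $0\le\ip{\xi}{z_l}\le Ca_l$ preserves \eqref{eq:mean}, and hence \eqref{eq:avg}. The bound \eqref{eq:dual} holds for $W_kr_k$, and for $z_k$ with $2a_m$ in place of $a_m$. Step~2 now gives \eqref{eq:P}, and it gives \eqref{eq:key} with $z_{k-1}+W_{k-1}\xi$ in place of $z_{k-1}$. Consequently
\[
\|Qz_m\|^2+2\ip{\xi}{Q\bar z}\le C\eta a_mW_m,\qquad
\bar z:=-\sum_{k\le m}a_kW_{k-1}v_k=W_{m-1}z_m-\sum_{l<m}a_lz_l .
\]
By \eqref{eq:P}, we have $\|Pz_m\|^2\le C\eta a_mW_m$ and $|\ip{\xi}{P\bar z}|\le\lambda_m|P\bar z|_m\le C\eta a_mW_m$. Since $G_m=\|z_m\|^2+2\ip{\xi}{\bar z}$, the proof is complete.
\end{proof}

Our second theorem shows that the exponent $q_d$ is optimal up to a factor $2+o(1)$, even for sparse targets.

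\begin{theorem}\label{lower}
For each $0<\alpha\le1$ there is an integer $d_\alpha$, with $d_1=22$, such that the following holds. Let $d\ge d_\alpha+2$ and $p_d=\lfloor(d-d_\alpha)^2/4\rfloor$. There exist a compact symmetric dictionary of unit vectors in $\R^d$, a target that is the average of three atoms, a constant $c>0$, and a run of the PRGA with
\[
\|r_m\|\ge c\,m^{-\alpha/2}\bigl(\log(m+1)\bigr)^{-1/p_d}\qquad\text{for every }m\ge1 .
\]
Along this run, the greedy atom is unique at every step $m>d_\alpha$.
\end{theorem}

\begin{proof}
Let $m_*\ge6$ be a multiple of $3$ such that $b_m\le1+10^{-4}$ for $m\ge m_*$. For $\alpha=1$ take $m_*=6$. Put $d_\alpha=m_*+16$, and choose integers $n,k\ge1$ with $n+k=d-d_\alpha$ and $nk=p_d$.

For $m>m_*$ we construct positions $y_m$ and increments $w_m=y_m-b_my_{m+1}$ in $\R^{n+2}\times\R^k$ that satisfy the hypotheses of Lemma~\ref{realize}. That lemma turns them into a run. The factor $\R^{n+2}$ displays the digits of a counter, one at a time. Each of the first $k-1$ coordinates of $\R^k$ links two consecutive digits, and the last coordinate carries the large residual.

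We choose parameters $F,\kappa,N,\eps$ in this order. Until $N$ is fixed, the constants, including those implied by $\asymp$, do not depend on $N$. They never depend on $\eps$.

\medskip\noindent\textbf{Step 1: the counter.}
Divide the times $m>m_*$ into periods of length $3(k+1)$. In each period, give the multiples of $3$ the \emph{phases} $0,1,\dots,k$, in this order. Group the periods into consecutive \emph{blocks} $j=0,1,\dots$, where block $j$ has $2^j$ periods. With $\Lambda=2^{\alpha/2}$, we have $\lambda_m\asymp\Lambda^{-2j}$ in block $j$.

For integers $N\ge2$ and $E\ge0$, let $\Gamma_E$ be the grid of mesh $2^{-E}/N$ in $[0,1)^n$, in any fixed order. Assign to the blocks, in lexicographic order, the words
\[
(E,c_1,\dots,c_k),\qquad E\ge0,\quad c_i\in\Gamma_E .
\]
Write $E(j)$ for the first entry of the word of block $j$. Let $t_i(j)$ be the number of distinct prefixes $(E,c_1,\dots,c_i)$ that precede the prefix of block $j$. Then $t_k(j)=j$, and $t_i(j)\le j/2$ for $i<k$. Counting words also gives, for $j'\le j$ and $2\le i\le k$,
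\begin{equation}\label{eq:count}
\begin{gathered}
t_{i-1}(j)-t_{i-1}(j')\le\tfrac12\bigl(t_i(j)-t_i(j')\bigr)+1,\\
2^{E(j)-E(j')}\le2(j-j'+1),\qquad 2^{E(j)}\le2(j+1)^{1/(nk)} .
\end{gathered}
\end{equation}

Define the \emph{label} $\theta(i,j)\in\R^{n+2}$ as the unit vector in the direction of
\[
\bigl(1,\,2^{-E}(1+i/k),\,c_i\bigr)\quad(1\le i\le k),\qquad\bigl(1,\,3+\tfrac1{j+1},\,0\bigr)\quad(i=0),
\]
where $E$ and $c_i$ are read from the word of block $j$. Put $\eps_i=\eps\kappa^i$ and
\begin{gather*}
\omega_i(j)=\eps_i4^{-E(j)}\Lambda^{-t_i(j)},\qquad\nu_i(j)=F\eps_i\Lambda^{t_i(j)-2j}\qquad(1\le i<k),\\
\omega_k(j)=\eps_k2^{-E(j)}\Lambda^{-j}.
\end{gather*}
When $\alpha=1$, replace $\nu_i(j)$ by $0$ whenever $j\ge1$ and $t_i(j)=t_i(j-1)$. With $e_1,\dots,e_k$ the standard basis of $\R^k$, set
\[
p(0,j)=\sum_{i<k}\nu_i(j)e_i,\qquad p(1,j)=\omega_1(j)e_1,\qquad p(i,j)=\omega_i(j)e_i-\omega_{i-1}(j)e_{i-1}\quad(i\ge2).
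\]
If $m$ has phase $i$ in block $j$, let $\theta_m=\theta(i,j)$ and $p_m=p(i,j)$. If $3\nmid m$, let both be zero. Define
\[
y_m=(\theta_m,u_m),\qquad a_mu_m=F\sum_{i\le k}\eps_ie_i+\sum_{m_*<l<m}a_lp_l .
\]
Then $w_m=(\theta_m-b_m\theta_{m+1},\,-p_m)$.

\medskip\noindent\textbf{Step 2: the size of $u_m$.}
We claim that for a suitable $F\ge1$ and all $m$ in block $j$,
\begin{equation}\label{eq:u}
u_{m,i}\asymp\eps_i\Lambda^{t_i(j)}\quad(i<k),\qquad u_{m,k}\asymp\eps_k2^{-E(j)}\Lambda^j .
\end{equation}
Let $1=\phi_0\ge\phi_1\ge\dots>0$ satisfy $\phi_{j'}\le C2^{\beta(j-j')}\phi_j$ for $j'\le j$, where $\beta=3/4$ if $\alpha=1$ and $\beta=1$ if $\alpha<1$. Write $j(l)$ for the block of $l$. For any fixed phase,
\begin{equation}\label{eq:sum}
1+\sum_{\substack{m_*<l<m\\ l\text{ of that phase}}}a_l\phi_{j(l)}\;\asymp\;W_m\phi_j\;\asymp\;a_m\Lambda^{2j}\phi_j .
\end{equation}
The lower bound holds because $\phi$ is nonincreasing and $b_l$ is bounded. For the upper bound, note that for $l\le m$ we have $W_l/W_m=l/m$ if $\alpha=1$, and $W_l/W_m\le C(l/m)^2$ if $\alpha<1$. The contributions of the earlier blocks therefore decay geometrically.

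Taking $\phi_j=2^{-E(j)}\Lambda^{-j}$, which is allowed by \eqref{eq:count}, proves the claim for $i=k$. For $i<k$, the initial value and phase $0$ together contribute an amount $\asymp F\eps_i\Lambda^{t_i(j)}$ to $u_{m,i}$, with constants independent of $F$. If $\alpha<1$, this is \eqref{eq:sum} with $\phi_j=\Lambda^{t_i(j)-2j}$. If $\alpha=1$, it holds because the first block with $t_i=t$ contributes exactly $F\eps_i\Lambda^t$, and the other blocks contribute nothing.

Phases $i$ and $i+1$ contribute to $a_mu_{m,i}$ in pairs $(a_l-a_{l+3})\omega_i(j(l))$, with at most one unpaired positive term. Since $a_l$ is nondecreasing and $\omega_i\le\eps_i$, their total has absolute value at most $\eps_ia_m$. Fixing $F$ large proves \eqref{eq:u}.

\medskip\noindent\textbf{Step 3: the greedy inequalities.}
Fix $m$ in block $j$. Let $\tilde u$ be $u_m$ with its last coordinate multiplied by any number in $[1,14a_2]$. It still satisfies \eqref{eq:u}. Define
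\[
A_i(j')=\tilde u_i\,\omega_i(j'),\qquad\cost(i,j')=\ip{\tilde u}{p(i,j')}.
\]
The cost is nonnegative for $i=0,1$, and it equals $A_i(j')-A_{i-1}(j')$ for $i\ge2$. Since $A_i(j)\asymp\eps_i^24^{-E(j)}$, we can fix $\kappa\in(0,1)$ so small that
\begin{equation}\label{eq:kappa}
A_i(j)\le(1-\Lambda^{-1})A_{i-1}(j),\qquad2\le i\le k .
\end{equation}
Let $j'<j$, $i\ge2$ and $s=t_i(j)-t_i(j')$. By \eqref{eq:count} and \eqref{eq:u},
\[
A_i(j')\ge c\eps^24^{-E(j')}\frac{\Lambda^s}{s+1},\qquad A_{i-1}(j')\le C\eps^24^{-E(j')}\Lambda^{s/2}.
\]
These constants do not depend on $N$. We can therefore fix $N$ so large that
\begin{equation}\label{eq:old}
\cost(i,j')\ge0\qquad\text{whenever }t_i(j)-t_i(j')\ge N .
\end{equation}

Put $\varrho(i,j')=4^{-E(j')}$ for $i\ge1$, and $\varrho(0,j')=(j'+1)^{-4}$. For all $i$ and $j'$,
\begin{equation}\label{eq:cost}
\cost(i,j)\le C\eps^2\varrho(i,j),\qquad\cost(i,j')\ge-C\eps^2\varrho(i,j').
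\end{equation}
The first bound follows from \eqref{eq:u}; in phase $0$, the inequalities $t_i(j)\le j/2$ even give $C\eps^2\Lambda^{-j}$. For the second, either \eqref{eq:old} applies or $A_{i-1}(j')\le C\eps^24^{-E(j')}$.

Each label $\theta(i,j)$ is at distance at least $c\sqrt{\varrho(i,j)}$ from every different label. This is clear before normalization, and normalization is bi-Lipschitz on bounded subsets of the hyperplane $x_1=1$.

We now show that
\[
\Delta:=\ip{(\theta_m,\tilde u)}{w_m-w_l}\ge0\qquad\text{whenever }l\equiv m\pmod3 .
\]
If $3\nmid m$, then $\theta_m=0$ and $p_m=p_l=0$, so $\Delta=0$. Otherwise, let $m$ have phase $i$, and let $l$ have phase $i'$ in block $j'$. Then
\[
\Delta=\tfrac12\|\theta(i,j)-\theta(i',j')\|^2+\cost(i',j')-\cost(i,j).
\]

If the labels differ, the first term is at least $c(\varrho(i,j)+\varrho(i',j'))$. By \eqref{eq:cost}, $\Delta\ge0$ once $\eps$ is small.

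If the labels agree, then $i'=i$. Moreover, $p_l=p_m$ and $\Delta=0$, unless $i\ge2$ and $t_{i-1}(j')\ne t_{i-1}(j)$. In that case the two words share the entries $E$ and $c_i$, so $|t_i(j)-t_i(j')|\ge|\Gamma_E|\ge N$. If $j'<j$, then $\cost(i,j')\ge0\ge\cost(i,j)$ by \eqref{eq:old} and \eqref{eq:kappa}. If $j'>j$, then $A_{i-1}(j')\le\Lambda^{-1}A_{i-1}(j)$, and \eqref{eq:kappa} gives
\[
\Delta\ge(1-\Lambda^{-1})A_{i-1}(j)-A_i(j)\ge0 .
\]

\medskip\noindent\textbf{Step 4: the dictionary.}
For small $\eps$, the inequality $\Delta\ge0$ and \eqref{eq:cost} give hypothesis (c) of Lemma~\ref{realize}. Hypothesis (a) holds because $u_m$ has positive coordinates, $\|p_m\|\le C\eps$, $p_m\to0$ and $b_m\to1$. Hypothesis (b) holds with $Z=F\eps_k$, because $u_{m,k}\ge c\eps\Lambda^j/(j+1)$, while the other coordinates of $y_m$ are $O(\Lambda^{j/2})$.

The lemma yields a run in dimension $(n+2+k)+m_*+14=d$. Fixing $\eps$ and absorbing it into the constants, we get
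\[
\|r_{m-1}\|\ge c\lambda_mu_{m,k}\ge c\,2^{-E(j)}\Lambda^{-j}\ge c\,m^{-\alpha/2}(\log m)^{-1/(nk)},\qquad m>m_* .
\]
The finitely many earlier residuals are nonzero, so decreasing $c$ finishes the proof.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} prove \eqref{eq:gamma}. The next example shows that no rate better than $o(m^{-\alpha/2})$ can hold at \emph{all} iterations. The exceptional set in Theorem~\ref{upper} is therefore necessary.

\begin{Example}[Arbitrarily slow subsequences]\label{slow}
Let $0<\beta_m\to0$. For $s\ge1$, choose distinct blocks $j_s$, each containing a time $m$ with $\beta_{m-1}\le4^{-s}$. Let $\eta_j$ be proportional to $\sum_s2^{-s}\Lambda^{-|j-j_s|/2}$, with $\sum_j\eta_j=1$. Repeat the construction with $k=F=1$, with $\omega_1(j)=\eps_1\eta_j\Lambda^{-j}$, and with $\theta(1,j)$ in the direction of $(1,\sum_{j'\ge j}\eta_{j'},0)$.

Since $\Lambda^{-1/2}\le\eta_{j+1}/\eta_j\le\Lambda^{1/2}$, formula \eqref{eq:sum} gives $u_m\asymp\eps_1\eta_j\Lambda^j$. All costs are nonnegative, those of phase $0$ vanish, and $\cost(1,j)\le C\eps^2\eta_j^2$. The label $\theta(1,j)$ is at distance at least $c\eta_j$ from all other labels. Hence $\Delta\ge0$ for small $\eps$, and Lemma~\ref{realize} gives $\|r_{m-1}\|\ge c\,m^{-\alpha/2}\eta_j$ in block $j$. In particular,
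\[
\limsup_{m\to\infty}\frac{\|r_m\|}{\beta_m\,m^{-\alpha/2}}=\infty .
\]
\end{Example}

\section{Relation to other greedy learning methods}

\paragraph{\textit{Frank--Wolfe and constrained least squares.}}
With $\lambda_m=2/(m+1)$, iteration \eqref{eq:alg} is the standard Frank--Wolfe method for $\frac12\|f-x\|^2$ on $\conv\D$. After rescaling, Proposition~\ref{noisy} therefore covers the minimization of $\|y-X\beta\|^2$ over any compact convex set, with $d$ equal to the rank of $X$. For every $\gamma<1/q_d$, the objective error is at most $m^{-1}(\log m)^{-2\gamma}$ outside a set of logarithmic density zero. No sharpness or complementarity assumption is needed.

For this schedule, $a_m=m$ and $W_m=m(m+1)/2$. The proof of Theorem~\ref{lower} for $\alpha<1$ uses only admissibility and the relations $b_m\to1$, $W_l/W_m\le C(l/m)^2$ and $\lambda_m\asymp\Lambda^{-2j}$ with $1<\Lambda\le\sqrt2$. It applies here with $\Lambda=\sqrt2$. So there is a fixed least squares problem in $\R^d$ on which Frank--Wolfe has objective error at least $c\,m^{-1}(\log(m+1))^{-2/p_d}$ at every iteration.

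\paragraph{\textit{Herding.}}
For $\alpha=1$, the residual is the moment error of herding \cite{BLO}. Independent sampling has root-mean-square error of order $m^{-1/2}$. Theorem~\ref{upper} quantifies the advantage of herding for every compact set of finite-dimensional features, including targets on the boundary of its convex hull. Theorem~\ref{lower} shows that for such targets the advantage can be merely logarithmic.

\section{Discussion and implications}

\paragraph{\textit{Step-size schedules.}}
For each $0<\alpha\le1$, the exponent $\alpha/2$ cannot be improved in a fixed finite dimension, even for three-atom targets. Ties do not explain this, since in Theorem~\ref{lower} the greedy choice is forced after boundedly many steps. The dictionary is infinite, and for $\alpha=1$ it has to be \cite{BL}.

\paragraph{\textit{The exact logarithmic exponent.}}
The two sides of \eqref{eq:gamma} differ asymptotically by a factor of two, and we have not closed this gap. The counter reuses one display space for all its digits, while the upper bound treats every stationary axis as if it could serve as a display. This suggests that $d^2\gamma_d(\alpha)\to4$, which we leave as a conjecture. We have not tried to minimize $d_\alpha$.

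\section{Conclusion}

For power schedules with $\alpha\le1$, finite dimension improves the classical rate of relaxed greedy approximation on every dictionary. The improvement that can be guaranteed at most iterations is a power of the logarithm with exponent of order $d^{-2}$, and nothing better holds for sparse realizable targets. Faster polynomial rates require further assumptions on the dictionary or the target.

\appendix
\section{Auxiliary results}\label{app}

The first lemma is a last-iterate bound for subgradient steps in fixed dimension. Bounds of this kind were asked about by Koren and Segal \cite{KS}, and comparison with earlier iterates is a standard device \cite{SZ}. We claim no priority for it.

\begin{Lemma}\label{last}
Let $h_0\ge h_1\ge\dots\ge h_m$ be convex $2$-Lipschitz functions on $\R^d$, and let $0<a_k\le a$. Suppose that $h_0(z_0)=0$ and $z_k=z_{k-1}-a_kv_k$ with $v_k\in\partial h_{k-1}(z_{k-1})$. Then $h_m(z_m)\le9(d+1)a$.
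\end{Lemma}

\begin{proof}
Put $H_k=h_k(z_k)$, so that $H_k\le H_{k-1}+4a$. Suppose that $H_m>9(d+1)a$. For $0\le l\le d+1$, let $k_l<m$ be the last index with $H_{k_l}\le9la$. Then $H_{k_l}>9la-4a$, and $H_k\ge H_{k_l}$ for $k\ge k_l$. Put $u_l=z_{k_l}-z_m$ and $T_l=\sum_{k_l<k\le m}a_k>0$. For any $y$,
\[
\|z_k-y\|^2\le\|z_{k-1}-y\|^2-2a_k\bigl(H_{k-1}-h_{k-1}(y)\bigr)+4aa_k .
\]
Sum this over $k_l<k\le m$. The choice $y=z_{k_l}$ gives $\|u_l\|^2\le4aT_l$. The choice $y=z_{k_{l'}}$ with $l'<l$ gives $\|u_{l'}\|^2\le\|u_l-u_{l'}\|^2-6aT_l$. Hence $\ip{u_l}{u_{l'}}<0$. This is impossible, because $\R^d$ contains at most $d+1$ vectors with pairwise negative inner products.
\end{proof}

John's theorem \cite{John} states that every norm in dimension $d$ is within a factor $\sqrt d$ of a Euclidean norm. We need a version that preserves monotonicity.

\begin{Lemma}\label{nested}
For norms $N_1\le\dots\le N_J$ on a $d$-dimensional space, there are Euclidean norms $E_1\le\dots\le E_J$ with $N_j\le E_j\le C_dN_j$, where $C_d$ does not depend on $J$.
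\end{Lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Working from left to right, split the indices into maximal intervals $[i,i']$ for which some $w\ne0$ has $N_{i'}(w)\le2N_i(w)$. By maximality, the first norm of each interval is at least twice the first norm of the preceding interval.

On such an interval, let $N_j'(v)=\min_tN_j(v-tw)$. Using the minimizing $t$, we get
\[
\max\{N_i(v),N_j'(v)\}\le N_j(v)\le N_j'(v)+2N_i(tw)\le3N_j'(v)+2N_i(v).
\]
Apply the induction hypothesis to the quotient norms $N_j'$, and John's theorem to $N_i$. Adding the two squared norms gives a quadratic form that is comparable to $N_j^2$ and increases within the interval. Finally, add to it the last such form of each earlier interval. This makes the whole sequence increasing. By the doubling of the first norms, the added terms sum to at most $C_dN_j^2$.
\end{proof}

For a positive definite matrix $A$, write $|v|_A=\ip{v}{Av}^{1/2}$.

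\begin{Lemma}\label{rigid}
Let $A_0\preceq\dots\preceq A_{L+1}$ be positive definite $d\times d$ matrices. Let $\mu_1(l)\le\dots\le\mu_d(l)$ be the eigenvalues of $A_l$, with orthonormal eigenvectors $e_b^l$. Let $\eta>0$ be small in terms of $d$, and suppose that
\[
\mu_b(L+1)\le(1+\eta^2)\mu_b(0)\quad(b\in S),\qquad\mu_b(l+1)\ge\eta^{-2}\mu_b(l)\quad(b\notin S,\ 0\le l\le L).
\]
Let $P_l$ be the orthogonal projection onto $\operatorname{span}\{e_b^l:b\in S\}$. Then, for $1\le i<j\le L$,
\[
|P_jv|_{A_j}\le|P_iv|_{A_i}+C_d\eta|v|_{A_j}.
\]
If $j\ge i+d$, then also $|(I-P_i)v|_{A_i}\le C_d\eta|v|_{A_j}$.
\end{Lemma}

\begin{proof}
Let $T_lv=(\sqrt{\mu_b(l)}\,\ip{v}{e_b^l})_b$, so that $\|T_lv\|=|v|_{A_l}$. The matrix $Z=T_iT_j^{-1}$ is a contraction. Its entries are
\[
Z_{ab}=\sqrt{\mu_a(i)/\mu_b(j)}\;U_{ab},\qquad U_{ab}=\ip{e_a^i}{e_b^j}.
\]
Suppose that exactly one of $t$ and $t+1$ lies in $S$. Then $\mu_t(j)\le2\eta^2\mu_{t+1}(i)$. To see this, compare the two eigenvalues at time $0$ if $t\in S$, and at time $L+1$ otherwise. It follows that $U_{ab}=O(\eta)$ for $b\le t<a$. Since $U$ is orthogonal, the opposite corner block has the same Frobenius norm, so it is also $O(\eta)$.

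Let $R$ be a maximal interval of indices in $S$. By the previous paragraph, $U_{RR}^\top U_{RR}=I-O(\eta^2)$, and hence $|\det Z_{RR}|\ge1-O(\eta^2)$. As $Z_{RR}$ is a contraction, all its singular values are $1-O(\eta^2)$. The rows and columns of $Z$ have norm at most one, so the entries of $Z$ with exactly one index in $R$ are $O(\eta)$. In addition, $|Z_{ab}|\le\eta$ when $a\le b$ and $b\notin S$.

Thus, up to $O(\eta)$, the matrix $Z$ is the direct sum of an orthogonal matrix on $S$ and a strictly lower triangular matrix on the complement of $S$. This gives the first assertion. If $j\ge i+d$, then $Z$ is a product of $d$ matrices of this form. The product of their triangular parts vanishes, which gives the second assertion.
\end{proof}

The last lemma converts the inequalities of Theorem~\ref{lower} into a run on a symmetric dictionary of unit vectors.

\begin{Lemma}\label{realize}
Consider an admissible schedule with $b_m\to1$. Let $m_*\ge6$ be a multiple of $3$ with $b_m\le1+10^{-4}$ for $m\ge m_*$. For $m>m_*$, let $y_m\in\R^p$ and $w_m=y_m-b_my_{m+1}$. Let $e$ be the last coordinate vector, and put $\rho_m=\ip{y_m}{e}$ and $Z=a_{m_*+1}\rho_{m_*+1}$. Assume the following.
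\begin{enumerate}
\item[(a)] Each $y_m$ has nonnegative coordinates, $\|y_{m_*+1}\|\le2$ and $\|w_m\|\le2$. The norms $\|w_m\|$ converge along each residue class modulo $3$, and $w_{3l+1}+w_{3l+2}+w_{3l+3}\to0$.
\item[(b)] We have $0<Z\le1/4$, $0\le-\ip{w_m}{e}\le Z$, $\rho_m\to\infty$ and $\|y_m-\rho_me\|=o(\rho_m)$.
\item[(c)] For all $m,l>m_*$ and $\tilde y=y_m+t\rho_me$ with $0\le t\le13a_2$, we have $\ip{\tilde y}{w_m}\ge-1$ and $\ip{\tilde y}{w_l}\le2$. If $l\equiv m\pmod3$, then $\ip{\tilde y}{w_m-w_l}\ge0$.
\end{enumerate}
Then there are a compact symmetric dictionary of unit vectors in $\R^{p+m_*+14}$, a target $f$ that is the average of three atoms, and a run that begins with the first step of the PRGA, such that no residual vanishes. Moreover, for $m>m_*$ the greedy atom is unique and $\|r_{m-1}\|\ge c\lambda_m\rho_m$.
\end{Lemma}

\begin{proof}
We construct atoms of a common norm $(H^2+R^2)^{1/2}$, where $R^2=880$ and $H$ is large, and rescale at the end. In this normalization, $f_1$ is the orthogonal projection of $f$ onto the line through $g_1$.

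\medskip\noindent\emph{Equalizing the norms.}
Write $[m]$ for the residue of $m$ modulo $3$. Let $\mathsf e_{[m]}$ run through the standard basis of $\R^3$. For $x\in\R^3$, let $x^{[m]}$ denote $x$ placed in the $[m]$-th factor of $(\R^3)^3$. With angles $\psi_m$ to be chosen, put
\[
\iota=(1,0,0),\qquad\xi_m=\bigl(\cos\psi_m,\ \sin\psi_m\cos\tfrac1m,\ \sin\psi_m\sin\tfrac1m\bigr).
\]
In $\R^{p+12}$, define
\[
Y_m=\Bigl(y_m,\ 20\,\mathsf e_{[m]},\ 4\xi_m^{[m]}+4(\iota+b_m\xi_{m+1})^{[m+1]}\Bigr),\qquad V_m=Y_m-b_mY_{m+1}.
\]
The third component of $V_m$ equals
\[
4\xi_m^{[m]}+4\iota^{[m+1]}-4b_m(\iota+b_{m+1}\xi_{m+2})^{[m+2]} .
\]
Let $\tau_m=-4Z\ip{w_m}{e}\in[0,1/4]$. We require $\|V_m\|^2=R^2+2\tau_m-\tau_m^2/H^2$, which reads
\[
\|w_m\|^2+400(1+b_m^2)+32+16b_m^2\bigl(1+b_{m+1}^2+2b_{m+1}\cos\psi_{m+2}\bigr)=880+2\tau_m-\tau_m^2/H^2 .
\]
This determines an acute angle $\psi_{m+2}$ with cosine in $[1/4,3/4]$. Set the first two angles equal to $\pi/3$. Then every $Y_m$ has nonnegative coordinates, and $b_{m_*}\|Y_{m_*+1}\|<R$.

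\medskip\noindent\emph{The atoms.}
Adjoin orthonormal vectors $o,o_0,o_1,\dots,o_{m_*}$, and let $f=Ho$. The \emph{positive atoms} are the following vectors and their limits:
\begin{gather*}
g^\circ=f+Ro_0,\qquad g'=\sqrt{H^2-8R^2}\,o+3Ro_0,\qquad f+Ro_m\quad(3\le m<m_*),\\
g_{m_*}=f-b_{m_*}Y_{m_*+1}+t_*o_{m_*},\qquad g_m=f+V_m-(\tau_m/H)\,o\quad(m>m_*).
\end{gather*}
Here $t_*>0$ is chosen to give the common norm. The dictionary consists of the positive atoms and their negatives. If they do not span the space, add a symmetric orthogonal basis of the complement with the same norm; these atoms are never selected.

By (a) and (b), $\tau_m\to0$, so $\psi_m$ converges along each residue class. Hence $g_{3l+1}+g_{3l+2}+g_{3l+3}\to3f$. Passing to a subsequence shows that $f$ is the average of three atoms.

\medskip\noindent\emph{The initial steps.}
The atom $g^\circ$ is greedy at step $1$. It gives
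\[
r_1=\frac{HR^2\,o-H^2R\,o_0}{H^2+R^2}.
\]
As $H\to\infty$, we have $\ip{r_1}{-g'}\to2R^2$, while every atom other than $-g'$ has correlation at most $R^2$. So step $2$ selects $-g'$.

Put $z_m=W_mr_m$. By \eqref{eq:z}, the $o$-coordinate $\zeta$ of $z_2$ lies in $[\frac32a_2H,3a_2H]$, and its $o_0$-coordinate $\sigma$ lies in $(0,3a_2R)$. During steps $3,\dots,m_*$ described next, the $o$-coordinate stays equal to $\zeta$ and the other coordinates stay bounded independently of $H$. Negative atoms therefore lose at these steps.

While the $o_0$-coordinate $\sigma$ of $z=z_{m-1}$ is positive, we have
\[
\ip{z}{g'-f}\le3R\sigma-6a_2R^2\le R\sigma=\ip{z}{g^\circ-f},
\]
and $\ip{z}{g-f}\le0$ for the other positive atoms. So we may select $g^\circ$. After at most three such steps, $\sigma\le0$. From then until step $m_*$, all positive atoms satisfy $\ip{z_{m-1}}{g-f}\le0$. We select $f+Ro_m$ for $m<m_*$, and then $g_{m_*}$; each of these attains the value $0$.

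\medskip\noindent\emph{The remaining steps.}
We show by induction that $g_m$ is the unique greedy atom for $m>m_*$. Put $Z_m=a_m\rho_m\ge Z$. By \eqref{eq:z}, the component of $z_{m-1}$ in $\R^{p+12}$ is $a_mY_m$, and its $o$-coordinate is
\[
\zeta_m=\zeta+4Z(Z_m-Z)/H .
\]
Its other coordinates are nonpositive, constant in $m$, and bounded independently of $H$. For $l>m_*$,
\[
\ip{z_{m-1}}{g_l-f}=a_m\ip{Y_m+t\rho_me}{V_l},\qquad t=\frac{4Z\zeta_m}{HZ_m}\in[0,13a_2].
\]
By (c), this is at least $399a_m$ for $l=m$. If $[l]\ne[m]$, the three components contribute at most $2a_m$, $0$ and $100a_m$, respectively. If $[l]=[m]$, then (c) gives
\[
\ip{z_{m-1}}{g_m-g_l}\ge8a_m\|\xi_m-\xi_l\|^2 .
\]
For fixed $m$, the right side is bounded away from zero over $l\ne m$, because the angle $1/m$ is isolated. So $g_m$ also beats the limit atoms strictly. The positive atoms introduced for the initial steps satisfy $\ip{z_{m-1}}{g-f}\le0$.

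It remains to exclude the negative atoms. Each positive atom $g$ has $o$-coordinate at least $H/2$ and $e$-coordinate at least $-Z$, and its remaining part has norm at most $3R$. By (b),
\[
\ip{z_{m-1}}{g}\ge H^2/2+2Z(Z_m-Z)-ZZ_m-\chi_mZ_m,
\]
where $\chi_m\to0$ does not depend on $H$. For large $H$, the right side is positive for all $m>m_*$, so the negative atoms lose.

Finally, every residual has a positive $o$-coordinate, and $\|r_{m-1}\|\ge a_m\rho_m/W_{m-1}\ge\lambda_m\rho_m$. Rescaling completes the proof.
\end{proof}

\end{document}
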